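\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\pl}{\mathsf{p}}
\newcommand{\cl}{\mathsf{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Undecidability of the relations between kernel-based sensitivity indices of ANOVA functionals}
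\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sobol' indices of a model with independent inputs obey a short and complete list of relations: the variances of the ANOVA components are nonnegative and otherwise free. Kernel-based sensitivity indices use higher moments, or the whole distributions, of the first-order and total ANOVA functionals (AFs). We prove that they admit no complete effective list of relations. For bounded scalar models with three independent inputs and a fixed finite family of kernels $(yy')^{2p}$, no algorithm decides whether an affine inequality between the non-normalized indices holds for every model. The true inequalities cannot be enumerated, and the set of attainable index values is not semialgebraic. For outputs in $[-1,1]^n$ with $n$ large and fixed, inequalities between Sobol' variances and moments of the output are undecidable already with two inputs. It is also undecidable whether given finitely supported rational distributions are those of the AFs of a scalar model with three inputs, whereas with two inputs this is a linear program.
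\end{abstract}
\end{frontmatter}

\section{Introduction}
Variance-based sensitivity analysis rests on the ANOVA decomposition (\cite{hoeffding,efron,sobol}) of a model $Y=f(X_1,\ldots,X_d)$ with independent inputs,
\begin{equation}\label{eq:anova}
Y-\E[Y]=\sum_{\emptyset\neq u\subseteq\{1,\ldots,d\}}f_u(X_u)\,.
\end{equation}
One reason for its success is that all the relations between the resulting sensitivity indices (SIs) are known. The variances $\V[f_u]$ can be any nonnegative numbers, and each non-normalized index is a sum of some of them. The comparison of first-order and total indices, their monotonicity and the Efron--Stein inequality all follow, and one can tell at once whether a table of indices could come from a model.

Since the variance ignores asymmetry and tails, many richer indices have been proposed, such as higher-order Sobol' indices (\cite{owen}) and indices based on kernel embeddings (\cite{daveiga}). A recurring task is to find out which relations they still satisfy (see \cite{mazo,bect,larsen} for recent work). Lamboni \cite{lamboni} keeps the decomposition (\ref{eq:anova}) of the untransformed output and applies a kernel to the distributions of its partial sums, called the first-order and total ANOVA functionals (AFs). He then looks for conditions under which the familiar inequalities survive. Two questions underlie this program: i) which inequalities between kernel-based SIs hold for all models? ii) which distributions can the AFs of one model have?

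Both questions have good answers along a nested chain of groups of inputs, because the first-order AFs then form a martingale. Strassen's theorem (\cite{strassen}) describes the possible distributions, and moment inequalities can be tested on martingales with a bounded number of paths (\cite{beiglbock}). For general partially ordered index sets, it is known that the convex order is no longer sufficient (\cite{juillet}), which leaves open whether another criterion could replace it.

The purpose of this paper is to show that neither question has an algorithmic answer. Our results concern bounded models with independent inputs.
\begin{itemize}
\item With three inputs, a scalar output and a fixed finite family of kernels $(yy')^{2p}$, the validity of affine inequalities between the non-normalized SIs is undecidable (Theorem~\ref{th:ineq}). Hence no effective system of axioms and rules yields exactly the true ones (Corollary~\ref{cor}).
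\item With two inputs and outputs in $[-1,1]^n$, for a fixed $n$, the same undecidability holds for inequalities between Sobol' variances and moments of the output (Theorem~\ref{th:two}).
\item With three inputs and a scalar output, it is undecidable whether given finitely supported distributions are those of the AFs of a model (Theorem~\ref{th:laws}). Three is the least such number of inputs (Proposition~\ref{prop}).
\end{itemize}
The proofs borrow ideas from the theory of graph limits, above all from Hatami and Norine \cite{hatami}. The main new step shows that the separate distributions of thirteen scalar AFs can enforce any finite system of conditional moment equations on a coloured triangle of inputs.

The paper proceeds as follows. Section~\ref{sec:af} introduces the AFs and collects the questions that can be decided. Section~\ref{sec:embed} embeds colourings into AFs. Section~\ref{sec:ineq} deals with inequalities and Section~\ref{sec:laws} with prescribed distributions. Section~\ref{sec:links} discusses related problems, and Section~\ref{sec:con} concludes.

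\section*{General notations}
For $u\subseteq\{1,\ldots,d\}$, we write $X_u:=(X_j,\,j\in u)$ and ${\sim}u$ for the complement of $u$. The operator $\E_j$ integrates out $X_j$, a prime on an input denotes an independent copy, and $\e_\ell$ is the $\ell$-th unit vector. A distribution is \emph{rational} if it has finitely many atoms, with rational positions and masses. We put $\N=\{0,1,\ldots\}$. Constants $C$ may change from line to line and never depend on the model.

\section{ANOVA functionals and their indices}\label{sec:af}
A \emph{model} is a bounded measurable function $Y=f(X_1,\ldots,X_d)$ of independent inputs. The inputs may have any distributions on standard Borel spaces; requiring them to be uniform on $[0,1]$ gives the same distributions of AFs. The output is scalar unless stated otherwise.

\subsection{ANOVA functionals}
An \emph{ANOVA system} is a family $(\phi_u)_{u\neq\emptyset}$ in which $\phi_u$ is a function of $X_u$ and $\E_j\phi_u=0$ for all $j\in u$. The components $f_u$ form the unique ANOVA system satisfying (\ref{eq:anova}). The first-order and total AFs of $X_u$ are
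$$
G^{fo}_u:=\E[Y\mid X_u]-\E[Y]=\sum_{\emptyset\ne v\subseteq u}f_v\,,\qquad
G^{tot}_u:=Y-\E[Y\mid X_{\sim u}]=\sum_{v\cap u\neq\emptyset}f_v\,.
$$
For $u=\{1,\ldots,d\}$ both equal $G_\bullet:=Y-\E[Y]$. In general $G^{fo}_u+G^{tot}_{\sim u}=G_\bullet$. We write $\mathcal G$ for the list of AFs, which has thirteen members when $d=3$.

For a kernel $k$ and an independent copy $G'$ of an AF $G$, the non-normalized index of \cite{lamboni} with exponent $1/2$ is $|\E[k(G,G')]-k(0,0)|^{1/2}$. The kernels $k_{2p}(y,y')=(yy')^{2p}$ are among the importance-measure kernels of that paper, and they give
$$
\D_p(G):=\E[G^{2p}]\,.
$$
The normalized index is $\D_p(G)/\D_p(G_\bullet)$, and $p=1$ gives Sobol' indices.

\begin{defi}
An \emph{inequality of order $P$} is an expression
\begin{equation}\label{eq:ineq}
\lambda_0+\sum_{G\in\mathcal G}\sum_{p=1}^P\lambda_{G,p}\,\D_p(G)\geq0
\end{equation}
with rational coefficients. It is \emph{valid} if it holds for every model with $d$ inputs. A family of distributions $(F_G)_{G\in\mathcal G}$ is \emph{compatible} if some model has $G\sim F_G$ for all $G\in\mathcal G$.
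\end{defi}

\begin{rem}
Validity cannot be inferred from the case $p=1$. Let $Y=X_1X_2$, where the inputs are signs with $\E[X_1]=3/5$ and $\E[X_2]=0$. Then $\D_2(G^{tot}_1)=832/625$ and $\D_2(G_\bullet)=1$. Thus the monotonicity of total indices stated in \cite[Theorem~1]{lamboni} fails for the convex kernel $k_4$. We use only the definitions of that paper.
\end{rem}

\subsection{Questions that can be decided}
The following elementary facts mark the limits of our negative results.

\begin{prop}\label{prop}
(i) For every $d$, the validity of inequalities of order $1$ is decidable.

(ii) For $d=2$, the compatibility of rational distributions is a linear feasibility problem.

(iii) For every model with $|Y|\le1$ and every $N$, there is a model with inputs uniform on $N$ levels whose indices $\D_p(G)$, $p\le P$, are within $C_{d,P}N^{-1/2}$ of the original ones. In particular, an algorithm can list all the inequalities that are not valid.
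\end{prop}
\seeapp{app:prop}

\section{Embedding colourings into ANOVA functionals}\label{sec:embed}
In this section $d=3$, and $\mathcal U$ is the set of the seven nonempty subsets of $\{1,2,3\}$.

\subsection{Reading the components as digits}
The indices see each AF separately. However, if the components of a model are integers multiplied by widely separated scales, then they are the digits of the output, whose distribution therefore gives their joint distribution. Lemma~\ref{lem:digits} shows that one affine combination of indices enforces this situation in a stable way.

Call a finite nonempty set $\Gamma\subset\Z^{\mathcal U}$ \emph{oriented} if, for $i=1,2$, the set $\Gamma_i:=\{\gamma_{\{i\}}:\gamma\in\Gamma\}$ is disjoint from $-\Gamma_i$. Given scales $M_u$, write $G[\gamma]$ for the value of the AF $G$ when $f_u=M_u\gamma_u$ for all $u$. Functions on $\Gamma$ are extended by zero.

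\begin{lemma}\label{lem:digits}
From an oriented set $\Gamma$ one can compute positive integers $M_u$, even polynomials $\psi_G\geq0$ with integer coefficients, and a rational linear map $h\mapsto H_h$ from functions on $\Gamma$ to even polynomials of degree less than $\deg\psi_{G_\bullet}$, with the following properties.

(i) For all $\gamma\in\Gamma$ and $G\in\mathcal G$, $\psi_G(G[\gamma])=0$ and $H_h(G_\bullet[\gamma])=h(\gamma)$.

(ii) For a model, put $\eta:=\sum_{G\in\mathcal G}\E[\psi_G(G)]$. There is a family $\phi=(\phi_u(X_u))_{u\in\mathcal U}$, bounded by $C$, such that for all $u$, all $j\in u$ and all $h$,
$$
\PP(\phi\notin\Gamma)\le C\eta,\qquad \E|\E_j\phi_u|\le C\sqrt\eta,\qquad
\bigl|\E[H_h(G_\bullet)]-\E[h(\phi)]\bigr|\le C\|h\|_\infty\eta\,.
$$
The constant $C$ depends only on $\Gamma$.
\end{lemma}
\seeapp{app:digits}

\subsection{Colourings and rules}
\begin{defi}
Fix a finite set of colours for each singleton and each pair in $\mathcal U$. A \emph{colouring} consists of independent inputs $X_1,X_2,X_3$ and measurable colours $c_i(X_i)$ and $c_{ij}(X_i,X_j)$. Its \emph{pattern} is $c=(c_1,c_2,c_3,c_{12},c_{13},c_{23})$. A \emph{rule} is a triple $(i,j,w)$, where $i\ne j$ and $w$ is an integer-valued function of $(c_i,c_j,c_{ij})$. The \emph{defect} of the colouring for a finite system of rules is
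$$
\delta:=\sum_{(i,j,w)}\E\bigl|\E[w(c_i,c_j,c_{ij})\mid X_i]\bigr|\,.
$$
\end{defi}

A system may impose many equations at each value of $X_i$, while a scalar component $f_{ij}$ provides only one. We gain the missing equations from the third-order component, by letting the remaining input select the rule to be tested.

\begin{lemma}\label{lem:rules}
From a system of rules one can compute an oriented set $\Gamma$ and two rational linear maps: $\pl\mapsto\pl^*$, from distributions of patterns to distributions on $\Gamma$, and $h\mapsto h^*$, from functions of patterns to functions on $\Gamma$. They satisfy $\int h^*\,d\pl^*=\frac{27}{64}\int h\,d\pl$, and the following holds with the notations of Lemma~\ref{lem:digits}.

(i) If a colouring has defect zero and pattern distribution $\pl$, then some ANOVA system has joint distribution $\pl^*$.

(ii) For every model there are a number $\beta\in[0,1]$ and a colouring such that, for all $h$,
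$$
\delta\le C\sqrt\eta,\qquad \bigl|\E[H_{h^*}(G_\bullet)]-\beta\,\E[h(c)]\bigr|\le C\|h\|_\infty\eta\,.
$$
Each input of the colouring is the corresponding input of the model, conditioned on an event. The constant $C$ depends only on the system of rules.
\end{lemma}
\seeapp{app:rules}

\section{Inequalities between kernel-based sensitivity indices}\label{sec:ineq}
We will encode Diophantine equations, so we need a way of forcing a real number to be close to an integer. For a function $a$ of two inputs, put
$$
\square(a):=\E\bigl[a(X_1,X_2)\,a(X_1',X_2)\,a(X_1',X_2')\,a(X_1,X_2')\bigr]\,.
$$

\begin{lemma}\label{lem:int}
Let $a$ take values in $\{0,1\}$, and let $0<z\le1$. If $\E|\E[a\mid X_i]-z|\le\varepsilon$ for $i=1,2$ and $\square(a)\geq z^3-\varepsilon$, then $\dist(1/z,\Z)\le25\,\varepsilon/z^4$.
\end{lemma}
\seeapp{app:int}

\subsection{Three inputs and a scalar output}
\begin{theorem}\label{th:ineq}
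There is an integer $P$ such that, for each $d\geq3$, no algorithm decides whether an inequality (\ref{eq:ineq}) of order $P$ holds for all bounded scalar models with $d$ independent inputs.
\end{theorem}
\seeapp{app:ineq}

The kernels $k_2,\ldots,k_{2P}$ are fixed in Theorem~\ref{th:ineq}, and only the coefficients vary. The theorem is thus a statement about one subset of a finite-dimensional space, the set of attainable index values. For $P=1$ this set is a simplicial cone.

\begin{corollary}\label{cor}
Let $d\geq3$ and let $P$ be the integer constructed for Theorem~\ref{th:ineq}.

(i) No algorithm lists the valid inequalities of order $P$. Hence every sound and effective proof system misses some of them.

(ii) Every non-valid inequality of order $P$ fails for a model with finitely many input levels, but no computable function of its coefficients bounds the number of levels needed.

(iii) The set of attainable vectors $(\D_p(G))_{G\in\mathcal G,\,p\le P}$ is not semialgebraic, and neither is its closed convex hull.
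\end{corollary}
\seeapp{app:cor}

\subsection{Two inputs and a multivariate output}
The basic setting of \cite{lamboni} has one group of inputs, its complement and a vector of outputs. In that setting the phenomenon occurs even when only the variances of the first-order and total AFs are used. Write $G^{fo}_{1,l}$ and $G^{tot}_{1,l}$ for the AFs of $X_1$ associated with the coordinate $Y_l$.

\begin{theorem}\label{th:two}
There is an integer $n$ such that no algorithm decides, given a polynomial $\Pi$ with integer coefficients and integers $\lambda_l,\mu_l,\nu_l$, whether
\begin{equation}\label{eq:two}
\E[\Pi(Y)]+\sum_{l=1}^n\Bigl(\lambda_l\V[G^{fo}_{1,l}]+\mu_l\V[G^{tot}_{1,l}]+\nu_l\V[Y_l]\Bigr)\geq0
\end{equation}
holds for all models with two independent inputs and values in $[-1,1]^n$.
\end{theorem}
\seeapp{app:two}

\section{Prescribed distributions of ANOVA functionals}\label{sec:laws}
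Compatibility requires another construction, because all the distributions must be written down without knowing a solution of the encoded problem. We start from Berger's theorem (\cite{berger}): no algorithm decides whether translates of finitely many unit squares with labelled sides, called Wang tiles, can tile the plane with matching labels.

\begin{lemma}\label{lem:tiles}
From a finite set of Wang tiles one can compute a system of rules and a rational distribution $\pl$ with the following property. A colouring with defect zero and pattern distribution $\pl$ exists if and only if the tiles tile the plane. In every such colouring, $X_1$ is not supported on a finite set.
\end{lemma}
\seeapp{app:tiles}

\begin{theorem}\label{th:laws}
For bounded scalar models with three independent inputs, each of the following problems is undecidable.

(i) Given rational distributions $(F_G)_{G\in\mathcal G}$, are they compatible?

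(ii) Given an integer $P$ and a table of rational numbers, is it the table $(\D_p(G))_{G\in\mathcal G,\,p\le P}$ of a model?

(iii) Given a rational distribution on $\R^7$, is it the joint distribution of the components $(f_u)_{u\in\mathcal U}$ of a model?

Moreover, some compatible family of rational distributions is realized by no model whose inputs have finitely many levels.
\end{theorem}
\seeapp{app:laws}

\begin{rem}
Point (iii) is a statement about classical Sobol' indices. It asks whether a three-input model with seven centered outputs can have a given output distribution, when the output labelled $u$ must have all its variance in the component $u$.
\end{rem}

\section{Links with other marginal and decision problems}\label{sec:links}
\subsection{Marginal problems}
For finitely supported rational distributions, Strassen's criterion (\cite{strassen}) is a finite list of inequalities. Theorem~\ref{th:laws} shows that no criterion checkable by an algorithm can play this role for the AFs of three inputs. Without rules, the existence of a colouring with a given pattern distribution is a compatibility problem for a network of independent sources. That problem is decidable, because the sources can be reduced to boundedly many levels (\cite{rosset}). The conditional mean equations of ANOVA are what destroys this reduction.

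\subsection{Graph densities and conditional independence}
Hatami and Norine \cite{hatami} proved that linear inequalities between subgraph densities are undecidable. Their strategy, which we follow in Section~\ref{sec:ineq}, is to push densities toward a sequence indexed by the integers and then to apply Matiyasevich's theorem. Power sums of eigenvalues, used in Lemma~\ref{lem:int}, serve a similar purpose in \cite{blekherman}. Those works may use joint statistics of many sample points, whereas (\ref{eq:ineq}) involves only one-dimensional moments of thirteen prescribed variables.

Undecidability is also known for conditional independence implications, with the number of variables as part of the instance (\cite{li}). In Lemma~\ref{lem:tiles}, the use of cells of geometrically decreasing mass comes from finitely forcible graph limits (\cite{cooper}). The random permutation that hides a proper $3$-colouring comes from zero-knowledge proofs (\cite{gmw}).

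\section{Conclusion}\label{sec:con}
The complete description of the relations between Sobol' indices has no effective counterpart for the higher moments or the distributions of ANOVA functionals. Three independent inputs and one bounded output are enough to make both problems undecidable. Particular inequalities can of course still be proved, and the estimation of the indices of a given model is not affected. The obstruction concerns exact statements about all models, as Proposition~\ref{prop}(iii) shows.

The integers $P$ and $n$ that come out of our proofs are very large. We do not know whether inequalities of order $2$ are decidable, nor whether inequalities of arbitrary order are decidable for scalar models with two inputs.

\begin{appendices}
\section{Proof of Proposition \ref{prop}}\label{app:prop}
For Point (i), orthogonality turns the inequality into an affine function of the variances $\V[f_u]$. These take arbitrary nonnegative values, as multiples of products of random signs show. So the inequality is valid exactly when all coefficients of that affine function are nonnegative.

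For Point (ii), consider joint distributions of a triple $(A_1,A_2,B)$ such that $A_1$ and $A_2$ are independent, $\E[B]=0$, $\E[B\mid A_i]=A_i$, and $A_1$, $A_2$, $B$, $B-A_2$, $B-A_1$ have the distributions prescribed for $G^{fo}_1$, $G^{fo}_2$, $G_\bullet$, $G^{tot}_1$, $G^{tot}_2$. Since the distributions of $A_1$ and $A_2$ are given, these are linear constraints on finitely many nonnegative unknowns. Any model with the prescribed AFs gives a solution.

Conversely, given a solution, let $X_i=(A_i,U_i)$ with independent uniform variables $U_1,U_2$. Let $Y$ be the conditional quantile of $B$ given $(A_1,A_2)$ at the level $U_1+U_2 \bmod 1$. This level is independent of $(A_1,A_2,U_i)$ for each $i$. Hence $\E[Y\mid X_i]=A_i$, as required.

For Point (iii), draw $N$ independent levels of each input and restrict the model to the resulting grid. In a grid average over some of the inputs, two terms are conditionally independent unless they share an averaged level, and this happens for a fraction at most $d/N$ of the pairs. Thus, at each grid point, an AF of the restricted model differs from the original AF by $O(N^{-1/2})$ in $L^2$. Likewise, the grid average of $G^{2p}$ differs from $\D_p(G)$ by $O(N^{-1/2})$. All AFs are bounded by $2$, so the expected total error in the indices is $O(N^{-1/2})$, and some draw achieves this bound.

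After rescaling and a small perturbation, a non-valid inequality therefore fails for a rational-valued model on a finite uniform grid. Such models can be enumerated.

\section{Proof of Lemma \ref{lem:digits}}\label{app:digits}
Let $L\geq1$ bound the absolute values of the coordinates of $\Gamma$, and let the $M_u$ be the numbers $(2L+1)^0,\ldots,(2L+1)^6$ in some order. An integer has at most one expansion $\sum_uM_u\gamma_u$ with integer digits $|\gamma_u|\le L$. Put
$$
V_G:=\{\pm G[\gamma]:\gamma\in\Gamma\},\qquad \psi_G(t):=\prod_{v\in V_G}(t-v)^2\,.
$$
As $V_G$ is a symmetric set of integers, $\psi_G$ is even and $\psi_G(t)\geq\dist(t,V_G)^2/4$.

Since $\Gamma$ is oriented, the numbers $\pm G_\bullet[\gamma]$ are all distinct. Let $H_h$ be the Hermite interpolant of degree less than $2|V_{G_\bullet}|$ with value $h(\gamma)$ and derivative zero at $\pm G_\bullet[\gamma]$. It is even by uniqueness, and Point (i) holds. If $\hat t$ is a point of $V_{G_\bullet}$ nearest to $t$, then
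\begin{equation}\label{eq:herm}
|H_h(t)-H_h(\hat t)|\le C\|h\|_\infty\,\psi_{G_\bullet}(t)\qquad(t\in\R).
\end{equation}
Indeed, the left side vanishes to second order at each zero of $\psi_{G_\bullet}$ and grows more slowly at infinity.

For Point (ii), round each AF $G$ to the nearest point $\hat G$ of $V_G$, with a fixed rule for ties. Let $\phi_u$ be the digit of $\hat G^{fo}_u$ in position $u$, which is a function of $X_u$. Put $\rho:=\max_G|G-\hat G|$ and $\Omega:=\{\rho<1/3\}$. Then $\E[\rho^2]\le4\eta$ and $\PP(\Omega^c)\le36\eta$.

On $\Omega$ we have $\hat G_\bullet=\hat G^{fo}_u+\hat G^{tot}_{\sim u}$ for every $u\ne\{1,2,3\}$, because the two sides are integers at distance less than $1$. The two summands have their digits in complementary positions. It follows that, on $\Omega$, the vector $\phi$ consists of the digits of $\hat G_\bullet$, it belongs to $\Gamma\cup(-\Gamma)$, and $\hat G^{fo}_u=\sum_{v\subseteq u}M_v\phi_v$. M\"obius inversion gives $|f_u-M_u\phi_u|\le7\rho$ on $\Omega$. Outside $\Omega$ we have $|f_u-M_u\phi_u|\le C+7\rho\le C\rho$. Since $\E_jf_u=0$, we obtain $\E|\E_j\phi_u|\le C\sqrt\eta$.

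It remains to fix the sign. For $i=1,2$, define $\theta_i(X_i)\in\{\pm1\}$ by $\phi_{\{i\}}\in\theta_i\Gamma_i$. Replacing $\phi$ by $-\phi$ if necessary, assume $\PP(\theta_2=1)\geq1/2$. On $\Omega$ we have $\theta_1=\theta_2$ and $\phi\in\theta_1\Gamma$. By independence,
$$
\PP(\theta_1=-1)\le2\,\PP(\theta_1=-1,\theta_2=1)\le72\eta\,.
$$
So, outside an event of probability at most $108\eta$, we have $\phi\in\Gamma$ and $H_h(\hat G_\bullet)=h(\phi)$. Together with (\ref{eq:herm}), this proves the remaining bounds.

\section{Proof of Lemma \ref{lem:rules}}\label{app:rules}
Identify each set of colours with a subset of $\{1,\ldots,L\}$ containing $1$. Adding rules with $w=0$, assume that each of the three unordered pairs of inputs carries $N\geq1$ rules. Number the rules by $t\in\{1,\ldots,3N\}$ so that the input not involved in rule $t$ is congruent to $t$ modulo $3$.

Give each input $i$ a sign $s_i$ and a \emph{status}, which is either ``ordinary'' or ``tester $t$'' for some $t\equiv i\pmod 3$. Put $B:=2(L+3N)$. A pattern, three signs and three statuses define $\gamma\in\Z^{\mathcal U}$ as follows. For singletons,
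$$
\gamma_i:=\begin{cases}B+s_ic_i&\text{if $i$ is ordinary},\\-3B+s_it&\text{if $i$ is tester $t$}.\end{cases}
$$
For $j\equiv i+1\pmod3$, reading $t+1$ modulo $3N$,
$$
\gamma_{ij}:=\begin{cases}s_is_jc_{ij}&\text{if $i$ and $j$ are ordinary},\\
s_i\bigl(4N\,\mathbf 1\{j\text{ is tester }t+1\}-1\bigr)&\text{if $i$ is tester $t$},\\
0&\text{otherwise}.\end{cases}
$$
Finally, $\gamma_{123}:=s_is_l\,w(c_i,c_j,c_{ij})$ if $l$ is the tester of the rule $(i,j,w)$ and both $i$ and $j$ are ordinary. In all other cases $\gamma_{123}:=0$.

Let $\Gamma$ be the set of all these vectors. It is oriented, because $\gamma_i$ lies in $[B/2,3B/2]$ or in $[-7B/2,-5B/2]$. The number $\gamma_i$ determines the status and the sign of $i$, and also $c_i$ if $i$ is ordinary. Set $h^*(\gamma):=h(c)$ if all inputs are ordinary, and $h^*(\gamma):=0$ otherwise. Let $\pl^*$ be the distribution of $\gamma$ when the pattern, the signs and the statuses are independent, $c\sim\pl$, the signs are uniform, and each tester status has probability $1/(4N)$. Each input is then ordinary with probability $3/4$, which gives the factor $27/64$.

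\emph{Point (i).} Append such a sign and status to each input of the colouring. Then $\gamma_u$ is a function of the inputs in $u$, and $\E[\gamma_i]=\frac34B-\frac14\cdot3B=0$. We have $\E_i\gamma_{ij}=0$ because of the factor $s_i$. We have $\E_j\gamma_{ij}=0$ because of the factor $s_j$ if $i$ is ordinary, and because tester $t+1$ has probability $1/(4N)$ otherwise. The variable $\gamma_{123}$ is a sum of one term for each rule. That term is annihilated by $\E_i$ and $\E_l$ because of the signs, and by $\E_j$ because the rule holds. So $\gamma$ is an ANOVA system.

\emph{Point (ii).} We may assume that $\eta$ is below a small constant. Otherwise $\beta=0$ and constant colours work, since $|\E[H_{h^*}(G_\bullet)]|\le\|h\|_\infty(1+C\eta)$.

Take $\phi$ from Lemma~\ref{lem:digits}. Read the status, the sign and the colour of input $i$ from $\phi_i$. If $\phi_i$ is not a possible value of $\gamma_i$, declare $i$ ordinary with $s_i=c_i=1$. Put $c_{ij}:=|\phi_{ij}|$ if this is a colour, and $c_{ij}:=1$ otherwise. On the event $\{\phi\in\Gamma\}$, whose complement has probability at most $C\eta$, the vector $\phi$ is given by the formulas above.

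Let $p_t$ be the probability of tester $t$. From $|\E[\phi_1]|\le C\sqrt\eta$ and the ranges of $\gamma_1$, the testers of input $1$ have total probability at least $1/8-C\sqrt\eta$. Hence $p_t\geq1/(10N)$ for some $t$. The bound on $\E_j\phi_{ij}$ gives
$$
p_t\,|4Np_{t+1}-1|\le C\sqrt\eta\qquad\text{for every }t.
$$
Going once around the cycle of testers, we get $p_t=1/(4N)+O(\sqrt\eta)$ for all $t$. So input $i$ is ordinary with probability $\beta_i=3/4+O(\sqrt\eta)$.

Condition each input on being ordinary. The inputs remain independent and carry a colouring. Let $(i,j,w)$ be rule $t$. When $\phi\in\Gamma$, the third input $l$ is tester $t$ and $i$ is ordinary, we have $\phi_{123}=s_is_l\mathbf 1\{j\text{ ordinary}\}\,w$. If $\delta_t$ is the contribution of this rule to the defect, it follows that
$$
p_t\beta_i\beta_j\delta_t\le\E|\E_j\phi_{123}|+C\eta\le C\sqrt\eta\,.
$$
Thus $\delta\le C\sqrt\eta$. Finally, with $\beta:=\beta_1\beta_2\beta_3$, the expectation $\E[h^*(\phi)]$ differs from $\beta$ times the mean of $h(c)$ in the colouring by at most $C\|h\|_\infty\eta$. Lemma~\ref{lem:digits} completes the proof.

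\section{Proof of Lemma \ref{lem:int}}\label{app:int}
Put $d_i:=\E[a\mid X_i]$ and $b:=a\min(1,z/d_1)\min(1,z/d_2)$. Then $0\le b\le a$ and
$$
\E[a-b]\le\E[(d_1-z)_+]+\E[(d_2-z)_+]\le2\varepsilon\,.
$$
Both conditional means of $b$ are at most $z$. By the Schur test, the singular values $\sigma_k$ of the integral operator with kernel $b$ lie in $[0,z]$. Moreover,
$$
\sum_k\sigma_k^2=\E[b^2]\in[z-5\varepsilon,z+\varepsilon],\qquad
\sum_k\sigma_k^4=\square(b)\geq z^3-9\varepsilon\,.
$$
The numbers $\tau_k:=\sigma_k^2/z^2\in[0,1]$ therefore satisfy $|\sum_k\tau_k-1/z|\le5\varepsilon/z^2$ and
$$
\sum_k\min(\tau_k,1-\tau_k)\le2\sum_k\tau_k(1-\tau_k)\le20\varepsilon/z^4\,.
$$
Hence $1/z$ is within $25\varepsilon/z^4$ of the number of indices $k$ with $\tau_k>1/2$.

\section{Proof of Theorem \ref{th:ineq}}\label{app:ineq}
It suffices to treat $d=3$, since $(X_3,\ldots,X_d)$ can be regarded as one input.

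\emph{Step 1: the equation.} By the Davis--Putnam--Robinson--Matiyasevich theorem (\cite{mat}), there is an integer polynomial $Q(r,k_1,\ldots,k_m)=:Q_r(k)$ such that the set $R$ of positive integers $r$ for which $Q_r$ has a zero in positive integers is undecidable. Let $D$ be the degree of $Q$. Below, $C_r$ denotes quantities of the form $Cr^C$ with $C$ a fixed integer; they are computable from $r$.

For $z\in(0,1]^m$, write $Z:=z_1\cdots z_m$ and $1/z:=(1/z_\ell)_\ell$. For a suitable $C_r$,
\begin{equation}\label{eq:near}
r\notin R\ \text{ and }\ \max_\ell\dist(1/z_\ell,\Z)\le Z^D/C_r\quad\Longrightarrow\quad Q_r(1/z)^2\geq3/4\,.
\end{equation}
Indeed, a nearest integer point $k$ has positive coordinates, so $|Q_r(k)|\geq1$. On the segment from $1/z$ to $k$, all coordinates lie in $[1,2/Z]$, so the gradient of $Q_r$ is at most $C_rZ^{-D}$.

\emph{Step 2: the rules.} Put $J:=2D+4$. The colour $c_i$ is a family of bits $b_i^\alpha$, $\alpha\in\{0,\ldots,J\}^m$, with $b_i^0=1$. The colour $c_{ij}$ is a family of bits $a^1_{ij},\ldots,a^m_{ij}$. The rules are
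\begin{equation}\label{eq:rules}
\E\bigl[a^\ell_{ij}b_j^\alpha-b_j^{\alpha+\e_\ell}\mid X_i\bigr]=0\qquad(i\ne j,\ \ 1\le \ell\le m,\ \ \alpha_\ell<J).
\end{equation}
They do not depend on $r$. Let $\chi(c)$ be the indicator that, for some $\ell$, exactly two of the bits $a^\ell_{12},a^\ell_{13},a^\ell_{23}$ equal $1$. Define a polynomial $\Theta_r$ and a function of the pattern by
$$
\Theta_r(z):=Z^J\Bigl(\frac12-Q_r(1/z)^2\Bigr)=\sum_\alpha\vartheta_\alpha(r)z^\alpha,\qquad
h_r(c):=b_1^{(J,\ldots,J)}\sum_\alpha\vartheta_\alpha(r)\,b_2^\alpha\,.
$$

\emph{Step 3: the case $r\in R$.} Let $Q_r(k)=0$. Let each input consist of independent entries $\xi_{\ell,0},\ldots,\xi_{\ell,J}$, uniform on $\{1,\ldots,k_\ell\}$, for $\ell\le m$. Put $a^\ell_{ij}=1$ when inputs $i$ and $j$ have the same entry $\xi_{\ell,0}$. Put $b^\alpha_i=1$ when input $i$ has $\xi_{\ell,1}=\cdots=\xi_{\ell,\alpha_\ell}=1$ for all $\ell$. Then (\ref{eq:rules}) holds, $\chi=0$, and $\E[h_r(c)]=\frac12(k_1\cdots k_m)^{-2J}>0$.

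\emph{Step 4: the case $r\notin R$.} We show that every colouring satisfies
\begin{equation}\label{eq:sound}
\E[h_r(c)]\le K_1\bigl(\delta^2+\E[\chi]\bigr)
\end{equation}
for some $K_1$ of the form $C_r$. Put $\varepsilon:=\delta+\E[\chi]$, $x_j(\alpha):=\E[b_j^\alpha]$ and $z_\ell:=x_1(\e_\ell)$. The rules with $\alpha=0$ show that $x_i(\e_\ell)$ and $x_j(\e_\ell)$ are both within $\varepsilon$ of $\E[a_{ij}^\ell]$, and then that
\begin{equation}\label{eq:deg}
\E\bigl|\E[a^\ell_{ij}\mid X_i]-z_\ell\bigr|\le3\varepsilon\qquad(i\neq j).
\end{equation}
Take expectations in (\ref{eq:rules}) and apply (\ref{eq:deg}) with $i$ and $j$ exchanged. This gives $|x_j(\alpha+\e_\ell)-z_\ell x_j(\alpha)|\le4\varepsilon$, whence $|x_j(\alpha)-z^\alpha|\le C\varepsilon$. By the independence of $X_1$ and $X_2$,
\begin{equation}\label{eq:prod}
\E[h_r(c)]=AA',\qquad 0\le A\le Z^J+C\varepsilon,\qquad A'\le\Theta_r(z)+C_r\varepsilon\,.
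\end{equation}

Fix $\ell$ with $z_\ell>0$ and omit it from the notation. By (\ref{eq:deg}) and the definition of $\chi$,
$$
\E[a_{12}a_{13}a_{23}]\geq\E[a_{12}a_{13}]-\varepsilon\geq z^2-7\varepsilon\,.
$$
Two applications of the Cauchy--Schwarz inequality give
$$
\E[a_{12}a_{13}a_{23}]^2\le\E[a_{23}]\;\E\bigl[(\E_1[a_{12}a_{13}])^2\bigr]\le(z+3\varepsilon)\sqrt{\square(a_{12})\,\square(a_{13})}\,.
$$
So $\square(a_{12})$ or $\square(a_{13})$ is at least $z^3-C\varepsilon$. Lemma~\ref{lem:int} yields $\dist(1/z_\ell,\Z)\le C\varepsilon/z_\ell^4$.

Suppose that $Z^J>C'_r\varepsilon$, where $C'_r$ is a sufficiently large quantity of the form $C_r$. Then (\ref{eq:near}) applies, so $\Theta_r(z)\le-Z^J/4$ and $A'<0$. Otherwise, since $\Theta_r(z)\le Z^J/2$ on $[0,1]^m$, both $A$ and $A'$ are at most $C_r\varepsilon$. In either case (\ref{eq:prod}) gives $\E[h_r(c)]\le C_r\varepsilon^2$. As $\varepsilon^2\le2\delta^2+2\E[\chi]$, we obtain (\ref{eq:sound}).

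\emph{Step 5: the inequality.} Apply Lemmas~\ref{lem:digits} and~\ref{lem:rules} to the rules (\ref{eq:rules}), and let $2P$ be the largest degree of the $\psi_G$. Put $h:=h_r-K_1\chi$ and consider
\begin{equation}\label{eq:final}
K_2\sum_{G\in\mathcal G}\E[\psi_G(G)]-\E[H_{h^*}(G_\bullet)]\geq0\,.
\end{equation}
This is an inequality of order $P$, and $P$ does not depend on $r$.

If $r\notin R$, then Lemma~\ref{lem:rules}(ii) and (\ref{eq:sound}) give, for every model,
$$
\E[H_{h^*}(G_\bullet)]\le K_1\delta^2+C\|h\|_\infty\eta\le C_r\eta\,.
$$
Choose $K_2$ equal to this last $C_r$, so that (\ref{eq:final}) is valid.

If $r\in R$, Step 3 and Lemma~\ref{lem:rules}(i) give an ANOVA system $\phi$ with values in $\Gamma$. The model $\sum_uM_u\phi_u$ has $\eta=0$ and $\E[H_{h^*}(G_\bullet)]=\frac{27}{64}\E[h_r(c)]>0$. So (\ref{eq:final}) fails, whatever $K_1$ and $K_2$ are. An algorithm for validity would therefore decide $R$.

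\section{Proof of Corollary \ref{cor}}\label{app:cor}
The non-valid inequalities can be listed by Proposition~\ref{prop}(iii). If the valid ones could be listed too, validity would be decidable. This proves Point (i).

The first part of Point (ii) also follows from Proposition~\ref{prop}(iii). For a given number of levels, the indices are polynomials in the probabilities of the levels and the values of the model. The existence of a counterexample is then decidable by Tarski's theorem (\cite{tarski}), so a computable bound would contradict Theorem~\ref{th:ineq}.

For Point (iii), the coefficients of (\ref{eq:final}) are polynomials in $(r,K_1,K_2)$. If either set were semialgebraic, then by quantifier elimination (\cite{tarski}) so would be the set of real $r$ for which some $K_1,K_2$ make (\ref{eq:final}) true for all models. Its intersection with the positive integers would be finite or cofinite. But that intersection is the complement of the undecidable set $R$.

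\section{Proof of Theorem \ref{th:two}}\label{app:two}
Keep $Q$, $R$, $m$ and $D$ from Appendix~\ref{app:ineq}, and put $n:=5m$. Name the coordinates of the output $z_\ell,w_\ell,t_\ell,t'_\ell,q_\ell$ for $\ell\le m$. Put $a_\ell:=w_\ell+z_\ell$ and $Z:=z_1\cdots z_m$. Consider the polynomials
$$
a_\ell(1-a_\ell),\qquad a_\ell(t_\ell-t'_\ell),\qquad(1-a_\ell)\bigl((t_\ell-t'_\ell)^2-z_\ell^2-q_\ell^2\bigr),\qquad Z^DQ_r(1/z)\,.
$$
Let $\varepsilon^2$ be the sum of their second moments and of the terms
$$
\V[z_\ell]+\E\bigl[(\E_1w_\ell)^2\bigr]+\E\bigl[(\E_2w_\ell)^2\bigr]+\E\bigl[(t_\ell-\E_2t_\ell)^2\bigr]+\E\bigl[(t'_\ell-\E_1t'_\ell)^2\bigr],\qquad\ell\le m.
$$
For each coordinate, $\V[G^{fo}_2]=\V[G_\bullet]-\V[G^{tot}_1]$ and $\V[G^{tot}_2]=\V[G_\bullet]-\V[G^{fo}_1]$. Also $\E[w_\ell]^2=\E[w_\ell^2]-\V[w_\ell]$. Hence, for an integer $K$, the inequality
\begin{equation}\label{eq:twofinal}
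K\varepsilon^2-\E[Z^{2(D+6)}]\geq0
\end{equation}
has the form (\ref{eq:two}).

Suppose that $Q_r(k)=0$ for positive integers $k_\ell$. Take both inputs uniform on $\prod_\ell\{1,\ldots,k_\ell\}$, and set
$$
z_\ell=\frac1{k_\ell},\quad t_\ell=\frac{X_{1,\ell}}{k_\ell},\quad t'_\ell=\frac{X_{2,\ell}}{k_\ell},\quad a_\ell=\mathbf 1\{t_\ell=t'_\ell\},\quad q_\ell=\sqrt{((t_\ell-t'_\ell)^2-z_\ell^2)_+}\,.
$$
Then $\varepsilon=0$ and $Z>0$, so (\ref{eq:twofinal}) fails for every $K$.

Now let $r\notin R$ and take any model. Fix $\ell$ and omit it from the notation. Put $\hat a:=\mathbf 1\{a>1/2\}$, $\zeta:=\E[\hat a]$, $\hat t:=\E_2t$ and $\hat t':=\E_1t'$. Since $|a-\hat a|\le2|a(1-a)|$ and all coordinates are bounded, each of the quantities
$$
\|z-\zeta\|_{L^2},\qquad\E\bigl|\E[\hat a\mid X_i]-\zeta\bigr|,\qquad\E\bigl[\hat a\,|\hat t-\hat t'|\bigr],\qquad\E\bigl[(1-\hat a)(\zeta^2-(\hat t-\hat t')^2)_+\bigr]
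$$
is at most $C\varepsilon$. Assume $\zeta>0$. By Markov's inequality, outside a set of pairs of probability $C\varepsilon/\zeta^2$,
$$
\hat a=1\ \Longrightarrow\ |\hat t(X_1)-\hat t'(X_2)|<\zeta/6,\qquad
\hat a=0\ \Longrightarrow\ |\hat t(X_1)-\hat t'(X_2)|\geq\zeta/2\,.
$$
The first three factors in $\square(\hat a)$ all equal $1$ with probability at least $\zeta^3-C\varepsilon$. Unless one of the four pairs is exceptional, the triangle inequality then forces the fourth factor to equal $1$. So $\square(\hat a)\geq\zeta^3-C\varepsilon/\zeta^2$, and Lemma~\ref{lem:int} gives $\dist(1/\zeta_\ell,\Z)\le C\varepsilon/\zeta_\ell^6$.

Put $\bar Z:=\zeta_1\cdots\zeta_m$. Either $\bar Z^{D+6}\le C_r\varepsilon$, or (\ref{eq:near}) applies to $(\zeta_\ell)_\ell$. In the second case, the Lipschitz continuity of the polynomial $Z^DQ_r(1/z)$ gives
$$
\tfrac12\bar Z^D\le\bar Z^D|Q_r(1/\zeta)|\le C_r\varepsilon\,.
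$$
So $\bar Z^{D+6}\le C_r\varepsilon$ in both cases, and therefore $\|Z^{D+6}\|_{L^2}\le C_r\varepsilon$. For a suitable $K$ of the form $C_r$, inequality (\ref{eq:twofinal}) thus holds for all models if and only if $r\notin R$.

\section{Proof of Lemma \ref{lem:tiles}}\label{app:tiles}
\emph{Step 1: a periodic graph.} For each tile and each site of $\N^2$, take a Boolean variable. Write clauses saying that each site has a tile and that adjacent sites carry no mismatching tiles. They are satisfiable exactly when the quadrant can be tiled, and by compactness exactly when the plane can be tiled.

At each site, apply the standard reduction from satisfiability to $3$-colourability (\cite{garey}), with a separate reference triangle at that site. Join each reference vertex to the two differently named reference vertices at each adjacent site, so that all reference triangles are coloured alike. We obtain a finite set $V$ and a finite set $\mathcal E$ of triples $(v,v',\Delta)$, with $\Delta\in\{0,\e_1,\e_2\}$ and none of the form $(v,v,0)$. The graph on $V\times\N^2$ that joins $(v,\omega)$ to $(v',\omega+\Delta)$ is $3$-colourable if and only if the tiles tile the plane. We call its three colours \emph{paints}.

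\emph{Step 2: colours and rules.} Each input has a \emph{kind}. For inputs $1$ and $2$ it is the \emph{anchor} $\mathsf A$ or a \emph{node} $v\in V$. For input $3$ it is $\mathsf A$ or a \emph{check} $q\in\mathcal E\cup\{(v,v,0):v\in V\}$.

In a reference experiment, each input $i$ independently draws a uniform kind, a uniform permutation $\sigma_i$ of the paints, and a site $\omega_i\in\N^2$, the site $(a,b)$ having probability $2^{-a-b}/4$. Inputs $i$ and $j$ are \emph{linked} if $\sigma_i=\sigma_j$ and one of the following holds.
\begin{itemize}
\item We have $\omega_j-\omega_i\in\{-1,0,1\}^2$, and either neither input is a node, or $\{i,j\}=\{1,2\}$ and exactly one is a node.
\item The pair is $\{1,3\}$, the kinds are $v$ and $(v,v',\Delta)$, and $\omega_1=\omega_3$.
\item The pair is $\{2,3\}$, the kinds are $v'$ and $(v,v',\Delta)$, and $\omega_2=\omega_3+\Delta$.
\end{itemize}
The link from $i$ to $j$ then has \emph{value} $\omega_j-\omega_i$. The colour $c_{ij}$ records this value, or the absence of a link. The colour $c_i$ records the kind, and also a paint if the kind is a node.

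For any colouring with these colours, let $d_{ij}(\kappa,\Delta)$ be the conditional probability, given $X_i$, that $j$ has kind $\kappa$ and the link from $i$ to $j$ has value $\Delta$. The rules say that, whenever $i\in\{1,2\}$ is an anchor and $j\ne i$,
\begin{equation}\label{eq:grid}
d_{ij}(\mathsf A,0)=2d_{ij}(\mathsf A,\e_1)=2d_{ij}(\mathsf A,\e_2)=d_{ij}(\kappa,0)\qquad\text{for every kind $\kappa$ of input $j$}.
\end{equation}
They hold in the reference experiment.

\emph{Step 3: the distribution $\pl$.} Kinds and links are distributed as in the reference experiment. Their probabilities are finite combinations of geometric series, so they are rational and computable. If there is exactly one node, its paint is uniform and independent of the kinds and links.

Suppose there are two nodes, and condition on the three kinds. Let $\pi_1$, $\pi_2$ and $\pi_{12}$ be the probabilities that the first node, the second node and both nodes are linked to input $3$. Let $\nu$ be uniform on the pairs of equal paints if input $3$ is a check $(v,v,0)$, and uniform on the pairs of distinct paints otherwise. For a pair of paints $\xi$, give the cases ``both linked'', ``only the first'', ``only the second'' and ``neither'' the masses
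\begin{equation}\label{eq:paints}
\pi_{12}\nu(\xi),\qquad\frac{\pi_1}9-\pi_{12}\nu(\xi),\qquad\frac{\pi_2}9-\pi_{12}\nu(\xi),\qquad\frac{1-\pi_1-\pi_2}9+\pi_{12}\nu(\xi)\,.
\end{equation}
They are nonnegative, because $\pi_i\le1/24$ and $\pi_{12}\le\pi_i/24$. This defines $\pl$.

\emph{Step 4: from a tiling to a colouring.} Let $g$ be a proper painting of the graph. In the reference experiment, give a node $v$ of input $i$ the paint $\sigma_i(g(v,\omega_i))$. Composing all $\sigma_i$ with one permutation preserves kinds and links. Hence a single paint is uniform given the kinds and links, and two nodes that are both linked to a check have paints distributed as $\nu$.

Given the kinds, the paint of each node is also independent of the other two inputs. So the pair of paints is uniform and independent of the event that the first node is linked, and likewise for the second. Inclusion--exclusion gives (\ref{eq:paints}). The pattern therefore has distribution $\pl$.

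\emph{Step 5: from a colouring to a tiling.} Take a colouring with defect zero and pattern distribution $\pl$. Draw an infinite independent sample of points from each input. Almost surely, the patterns of the sampled triples are exactly those in the support of $\pl$, every sampled anchor of input $1$ or $2$ satisfies (\ref{eq:grid}), and at every sampled point each $d_{ij}(\kappa,\Delta)$ is the limiting frequency of the corresponding partners. There is no such partner when it is zero. Fix such a sample.

Every triple obeys a \emph{closure property}: if two of its pairs are linked, the third pair is linked, or not, as the resulting displacement and the kinds dictate in Step 2.

A \emph{cell} $\cl=(\cl_1,\cl_2,\cl_3)$ is a triple of sampled anchors whose three links have value $0$. Cells exist. Write $\cl'-\cl=\Delta$ if the link from $\cl_i$ to $\cl'_j$ has value $\Delta$ for all $i\ne j$. By closure, it suffices that this holds for one pair $(i,j)$, since we may pass successively through $(1,2),(1,3),(2,3),(2,1),(3,1),(3,2)$ in cyclic order. By closure on $(\cl_1,\cl'_2,\cl''_3)$, differences of cells add whenever their sum lies in $\{-1,0,1\}^2$.

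For $b=1,2$, each cell $\cl$ has a successor $\cl'$ with $\cl'-\cl=\e_b$. Indeed, (\ref{eq:grid}) provides anchors $y_2,y_3$ linked from $\cl_1$ and an anchor $y_1$ linked from $\cl_2$, all with value $\e_b$. Closure on the triples $(\cl_1,y_2,y_3)$, $(\cl_1,\cl_2,y_3)$, $(y_1,\cl_2,y_3)$ and $(y_1,y_2,y_3)$, in this order, shows that $(y_1,y_2,y_3)$ is a cell.

Starting from one cell, define $\cl(a,0)$ by taking $\e_1$-successors, and then $\cl(a,b)$ by taking $\e_2$-successors. Induction on the second coordinate, adding the differences $-\e_2$, $\e_1$ and $\e_2$, gives $\cl(\omega+\e_1)-\cl(\omega)=\e_1$ at every site $\omega$.

By (\ref{eq:grid}), choose nodes $y_1(v,\omega)$ and $y_2(v,\omega)$ of kind $v$ in inputs $1$ and $2$, linked with value $0$ to $\cl(\omega)_2$ and $\cl(\omega)_1$ respectively. For a check $q=(v,v',\Delta)$, choose a point $y$ of kind $q$ linked with value $0$ to $\cl(\omega)_1$. By closure, the links from $y$ to $\cl(\omega)_2$ and to $\cl(\omega+\Delta)_1$ have values $0$ and $\Delta$. By closure again, $y$ is linked to both $y_1(v,\omega)$ and $y_2(v',\omega+\Delta)$. By (\ref{eq:paints}), these two nodes have equal paints if $q=(v,v,0)$ and distinct paints if $q\in\mathcal E$. So the paints of the $y_1(v,\omega)$ form a proper painting of the graph, and the tiles tile the plane.

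Finally, closure through $\cl(\omega+\e_1)_3$ shows that an anchor of input $2$ has a link of value $\e_1$ from $\cl(\omega)_1$ exactly when it has a link of value $0$ from $\cl(\omega+\e_1)_1$. By (\ref{eq:grid}), the positive number $d_{12}(\mathsf A,0)$ is therefore halved at each step along the points $\cl(a,0)_1$. These points are thus distinct, and $X_1$ is not supported on a finite set.

\section{Proof of Theorem \ref{th:laws}}\label{app:laws}
From a set of Wang tiles, compute the rules and $\pl$ of Lemma~\ref{lem:tiles}, and then the objects of Lemmas~\ref{lem:digits} and~\ref{lem:rules}. Let $F_G$ be the distribution of $G[\gamma]$ for $\gamma\sim\pl^*$, and let $2P$ be the largest degree of the $\psi_G$. We show that the following statements are equivalent:
\begin{itemize}
\item[(a)] the tiles tile the plane;
\item[(b)] $\pl^*$ is the joint distribution of an ANOVA system;
\item[(c)] the family $(F_G)$ is compatible;
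\item[(d)] some model has $\D_p(G)=\int t^{2p}\,dF_G(t)$ for all $G\in\mathcal G$ and $p\le P$.
\end{itemize}
Lemmas~\ref{lem:tiles} and~\ref{lem:rules}(i) show that (a) implies (b). If $\phi$ is the system in (b), the model $\sum_uM_u\phi_u$ gives (c). Clearly (c) implies (d).

Assume (d). The polynomials $\psi_G$ and $H_{h^*}$ are even and of degree at most $2P$. Lemma~\ref{lem:digits}(i) therefore gives $\eta=0$ and
$$
\E[H_{h^*}(G_\bullet)]=\int h^*\,d\pl^*=\frac{27}{64}\int h\,d\pl\qquad\text{for all }h.
$$
By Lemma~\ref{lem:rules}(ii), there is a colouring of defect zero with $\beta\,\E[h(c)]=\frac{27}{64}\int h\,d\pl$ for all $h$. Taking $h=1$ gives $\beta=27/64$, so its pattern has distribution $\pl$. Lemma~\ref{lem:tiles} gives (a).

An ANOVA system is the family of components of its sum, so Points (i)--(iii) follow from Berger's theorem. For the last assertion, take any set of tiles that tiles the plane. The family $(F_G)$ is then compatible. Any model realizing it yields a colouring as above, whose first input is a conditioned version of $X_1$ and is not supported on a finite set.
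\end{appendices}

\end{document}
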